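# When Can Every Large Group Share a Representative? Approximate Strong Justified Representation on Hereditary and Euclidean Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong Justified Representation (SJR) asks that every cohesive group of voters agree on one committee member. It strengthens Justified Representation (JR) towards diversity, but is unsatisfiable even in one-dimensional elections. We study when it holds up to constants: every cohesive group of at least $\alpha$ quotas should have one committee member approved by a $\beta$ share of the group.

First, for groups that consist of all supporters of a candidate, we classify every domain that is closed under deleting voters and candidates. Constants exist if and only if the domain excludes one explicit type of profile, which we call a web. Whenever they exist, a greedy algorithm attains some constants while satisfying JR, and no group's representative has more supporters than the group has members. If some $\beta>1/2$ is attainable for these groups, then so is every $\beta<1$.

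Second, for all cohesive groups, we determine the Euclidean dimensions in which constants exist, allowing individual approval radii. In two dimensions every $\beta<1/6$ is attainable together with JR. In three dimensions no $\beta>0$ is.

## 1 Introduction

A summary of an online deliberation should show every view that many participants hold. JR does not ensure this. The supporters of a statement count as represented when they approve other selected statements, even if each of them approves a different one. What the group has in common may then be missing from the summary.

SJR addresses this problem by asking for a common representative. Chingoma, Grossi, Lindeboom and Maly (2026) made it a basis for a group-based theory of diversity. They added a second goal, that representatives be distinctive of their groups, since a statement that everyone accepts says little about any group. Neither their distinctiveness axiom nor SJR is always satisfiable. This leaves open what can be guaranteed to *every* large group, and in which elections.

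**Strong representation: state of the art.** Aziz et al. (2017) introduced SJR and the weaker Semi-Strong JR, and showed that both can be unsatisfiable. Brill et al. (2025) studied Semi-Strong JR and its proportional extension on interval domains. Ai and Tao (2026) settled the complexity of that extension. Chingoma et al. (2026) showed that SJR is always satisfiable on the Voter Extremal Interval domain, but not on the Candidate Extremal Interval domain. They also gave an optimal $(1-1/e)$-approximation for the number of groups that receive SJR, which promises nothing to any particular group. Sonar, Suri and Xue (2022) used $\varepsilon$-nets for Euclidean committee elections, with an objective defined on individual voters.

In combinatorics, the closest work derives dense subgraphs from the absence of induced $C_4$-free subgraphs of large degree (McCarty 2021; Hunter et al. 2025), and relates such sparsity to small hitting sets (Keller and Smorodinsky 2023, 2025). Our obstruction is a one-sided version of these subgraphs, and our conclusion concerns the overlap of individual sets.

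### Our contribution

We relax SJR by two constants, a group size $\alpha n/k$ and a share $\beta$, which may not depend on the instance.

Our first contribution concerns *supporter groups*, which consist of all supporters of a candidate. These are the groups counted by the SJR-score of Chingoma et al. We prove that every hereditary domain falls into one of three classes, each described by excluded subprofiles (Theorem 8). On any such domain where approximate SJR is possible for these groups, distinctiveness, exact JR and polynomial running time cost only a change of constants.

Our second contribution concerns all cohesive groups. This is harder, because a popular candidate has exponentially many subgroups that may need different representatives. We prove that constants exist in two-dimensional Euclidean elections (Theorem 12). The proof does not give an efficient algorithm. In three dimensions, with individual radii, constants do not exist even for supporter groups (Theorem 14).

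| Hereditary domain | Supporter groups | All cohesive groups |
|---|---|---|
| Two-dimensional Euclidean | every $\beta<1$ | every $\beta<1/6$, no $\beta>1/2$ |
| Any sparse domain | every $\beta<1$ | not classified |
| Not sparse, no $r$-web for some $r$ | some $\beta>0$, no $\beta>1/2$ | no $\beta>1/2$ |
| $r$-webs for all $r$, e.g. three-dimensional Euclidean | no $\beta>0$ | no $\beta>0$ |

*Table 1: Shares $\beta$ that can be guaranteed with a constant $\alpha$.*

## 2 Preliminaries

A *profile* has a set $N$ of $n\ge1$ voters, a set $C$ of $m$ candidates, and an approval set $A(v)\subseteq C$ for each voter $v$. We write $N_c$ for the supporters of $c$, and $N_X=\bigcup_{c\in X}N_c$. An *instance* is a profile with a committee size $k\le m$. A group of voters is *cohesive* if it has at least $n/k$ members and they approve a common candidate.

**Definition 1 (JR and SJR, Aziz et al. 2017).** A committee $W$ satisfies *JR* if every cohesive group meets $N_W$. It satisfies *SJR* if every cohesive group is contained in $N_d$ for some $d\in W$.

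A profile *contains* every profile that arises from it by deleting voters and candidates. A *domain* is a class of profiles. It is *hereditary* if it is closed under these deletions. The Candidate Interval (CI) and Voter Interval (VI) domains of Elkind and Lackner (2015) are examples.

Call $X\subseteq C$ *affordable* if $|X|\le |N_X|\,k/n$. The usual greedy argument for JR gives the following.

**Observation 2.** *Every affordable set extends, in polynomial time, to a committee satisfying JR.*

Indeed, while some candidate has at least $n/k$ supporters outside $N_X$, add it to $X$. The set stays affordable, so its size never exceeds $k$. Then fill the remaining seats arbitrarily.

## 3 Approximate SJR and distinctiveness

Under JR, a cohesive group of size at least $\alpha n/k$ has fewer than $n/k$ unrepresented members. So the committee as a whole covers a $1-1/\alpha$ share of it. We ask when a single member can cover a constant share.

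**Definition 3 (Approximate SJR).** Let $\alpha\ge1$ and $0<\beta\le1$. A committee $W$ satisfies

1. *$(\alpha,\beta)$-SJR* if for every cohesive group $S$ with $|S|\ge\alpha n/k$ there is $d\in W$ with $|S\cap N_d|\ge\beta|S|$;
2. *$(\alpha,\beta)$-CSJR* (candidate-level SJR) if this holds whenever $S=N_c$ for a candidate $c$;
3. *distinctive $(\alpha,\beta)$-CSJR* if, in item 2, $d$ can be chosen with $|N_d|\le|N_c|$.

For $\alpha=\beta=1$, the first two notions both equal SJR. Under the third, $N_c\cap N_d$ is a $\beta$ share of both $N_c$ and $N_d$. So a universally approved candidate cannot represent a minority. This pursues the goal of the Distinctive Representation axiom of Chingoma et al., but compares a representative's support with the size of its group instead of with $\lceil n/k\rceil$.

**Algorithm 1: greedy-CSJR**

1. Let $X=\emptyset$.
2. Go through the candidates $c$ with $|N_c|\ge\alpha n/k$ in non-decreasing order of $|N_c|$. Add $c$ to $X$ if $|N_c\cap N_d|<\beta|N_c|$ for all $d\in X$.
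3. If $X$ is affordable, complete it by Observation 2. Otherwise, fail.

**Definition 4 (Separation).** A family of subsets of a finite set with non-negative weights $w$ is *$\beta$-separated* if $w(F\cap F')<\beta\max\{w(F),w(F')\}$ for any two of its members. A set of candidates is $\beta$-separated if the supporter sets of any two of them satisfy this with unit weights.

The set $X$ built in step 2 is $\beta$-separated. Every candidate skipped in that step has a representative in $X$ whose support is no larger. This proves the next statement.

**Proposition 5.** *Suppose that, for all $s>0$, every $\beta$-separated set $X$ of candidates with at least $s$ supporters each has $|X|\le\alpha|N_X|/s$. Then Algorithm 1 returns, in polynomial time, a committee satisfying JR and distinctive $(\alpha,\beta)$-CSJR.*

## 4 CSJR on hereditary domains

**Definition 6 (Web).** For $r\ge2$, an *$r$-web* is a profile with at least as many candidates as voters, in which every candidate has at least $r$ supporters and any two candidates have at most one common supporter.

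For example, the points and lines of a projective plane of order $r-1$ form an $r$-web. In a web, no candidate can stand in for another.

The *trace* of a set $F$ on a set $U$ is $F\cap U$.

**Definition 7 (Sparsity).** For an integer $g\ge1$, a set family is *$g$-sparse* if it has at most $g|U|$ distinct two-element traces on every set $U$. A domain is *sparse* if, for some $g$, the supporter sets of each of its profiles form a $g$-sparse family.

**Theorem 8.** *Every hereditary domain falls into exactly one of the following cases.*

1. *It is sparse. Then for every $\beta<1$ there is an $\alpha$ such that Algorithm 1 finds a committee satisfying JR and distinctive $(\alpha,\beta)$-CSJR on every instance.*
2. *It is not sparse, but for some $r$ it has no $r$-web. Then Algorithm 1 always finds such a committee for some $\alpha$ and $\beta$ with $\alpha,1/\beta\le r^{O(r^2)}$. For every $\alpha$ and every $\beta>1/2$, some instance has no $(\alpha,\beta)$-CSJR committee.*
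3. *It has an $r$-web for every $r$. Then for every $\alpha$ and every $\beta>0$, some instance has no $(\alpha,\beta)$-CSJR committee.*

The main step is a packing theorem. It says that many supporter sets with small relative overlaps force a web, however large the sets are and however unevenly the voters approve.

**Theorem 9.** *Let $r\ge2$ and $\lambda=(16r)^{28r^2}$, and suppose a profile contains no $r$-web. If $X$ is a $(32\lambda)^{-2}$-separated set of candidates with at least $s>0$ supporters each, then $|X|\le16\lambda|N_X|/s$.*

The sparse case uses a form of the known shallow packing lemma (Dutta, Ezra and Ghosh 2016; Mustafa 2016). We include a proof of the weighted version that we need.

**Lemma 10.** *For all $g$ and $\varepsilon\in(0,1)$ there is $K\ge1$ with the following property. If a family of subsets of a finite weighted set $\Omega$ is $g$-sparse and $(1-\varepsilon)$-separated, and each member has weight at least $s>0$, then it has at most $Kw(\Omega)/s$ members.*

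All three cases of Theorem 8 occur. Section 5 gives examples of the first and third. For the second, consider the profiles in which every supporter set is a union of at most two intervals of some voter order. This domain is not sparse, since all pairs of voters can be supporter sets. It has no 3-web, because each candidate of a 3-web would need its own pair of consecutive voters, and there are only $n-1$ such pairs.

The algorithm need not know the domain. One can run it with $(\alpha,\beta)=(\gamma,1/\gamma)$ for $\gamma=1,\dots,k+1$ and keep the first success. By Theorem 9, $\gamma$ stays bounded on every domain in case 1 or 2.

## 5 SJR on Euclidean domains

**Definition 11 (Euclidean profile, Godziszewski et al. 2021).** A profile is *$\ell$-dimensional Euclidean* if each voter and candidate can be given a closed ball in $\mathbb R^\ell$ such that a voter approves a candidate exactly when their balls meet. Radii may differ and may be zero.

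These domains are hereditary, and they include CI and VI already for $\ell=1$.

**Theorem 12.** *For every $\beta<1/6$ there is an $\alpha$ such that every two-dimensional Euclidean instance has a committee satisfying JR and $(\alpha,\beta)$-SJR.*

The proof uses a game in which each player picks a candidate and is rewarded when its supporters are hard to cover with a few of the other picks. Planarity bounds the average reward by roughly six. A symmetric equilibrium therefore gives a lottery under which, for every candidate, about six picks cover nearly all supporters. We then replace the lottery by one committee that serves all groups at once, losing only a constant factor in size.

For supporter groups, the plane allows better shares, or small explicit constants.

**Proposition 13.** *On the two-dimensional Euclidean domain the following hold.*

1. *The domain is sparse, so case 1 of Theorem 8 applies.*
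2. *A committee satisfying JR and $(2,1/6)$-CSJR can always be found in polynomial time.*
3. *For every $\alpha$ and every $\beta>1/2$, some instance has no $(\alpha,\beta)$-SJR committee.*

In three dimensions, any fixed share forces $\alpha$ to grow as a power of $k$.

**Theorem 14.** *For all integers $r,D\ge2$ there is a three-dimensional Euclidean instance with $k=D^r-1$ that has no $(\alpha,\beta)$-CSJR committee for any $\alpha\le D-1$ and $\beta>1/r$. Its candidates are points and its voters have individual radii.*

## 6 Conclusions

On hereditary domains, webs are the only obstruction to giving every large supporter group a common and distinctive representative, up to constants. For all cohesive groups, such a common representative can be guaranteed in Euclidean elections exactly up to dimension two.

Apart from Proposition 13(2), our values of $\alpha$ are large. It is open whether the dependence on $r$ in Theorem 9 can be made polynomial. It also remains to make Theorem 12 algorithmic, to locate its best share between $1/6$ and $1/2$, and to classify hereditary domains for all cohesive groups.

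## References

- Ai, Y.; Tao, B. 2026. Computational Complexity of Strong and Average Justified Representation. arXiv:2606.29643.
- Aziz, H.; Brill, M.; Conitzer, V.; Elkind, E.; Freeman, R.; Walsh, T. 2017. Justified Representation in Approval-Based Committee Voting. *Soc. Choice Welf.* 48.
- Brill, M.; Israel, J.; Micha, E.; Peters, J. 2025. Individual Representation in Approval-Based Committee Voting. *Soc. Choice Welf.* 64.
- Buzaglo, S.; Pinchasi, R.; Rote, G. 2013. Topological Hypergraphs. In *Thirty Essays on Geometric Graph Theory*.
- Cheng, Y.; Jiang, Z.; Munagala, K.; Wang, K. 2020. Group Fairness in Committee Selection. *ACM Trans. Econ. Comput.* 8.
- Chingoma, J.; Grossi, D.; Lindeboom, F.; Maly, J. 2026. Diverse Representation in Approval-Based Committee Voting. arXiv:2609.29332.
- Clarkson, K.; Shor, P. 1989. Applications of Random Sampling in Computational Geometry, II. *Discrete Comput. Geom.* 4.
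- Dutta, K.; Ezra, E.; Ghosh, A. 2016. Two Proofs for Shallow Packings. *Discrete Comput. Geom.* 56.
- Elkind, E.; Lackner, M. 2015. Structure in Dichotomous Preferences. *IJCAI*.
- Godziszewski, M.; Batko, P.; Skowron, P.; Faliszewski, P. 2021. An Analysis of Approval-Based Committee Rules for 2D-Euclidean Elections. *AAAI*.
- Hunter, Z.; Milojević, A.; Sudakov, B.; Tomon, I. 2025. $C_4$-Free Subgraphs of High Degree with Geometric Applications. arXiv:2506.23942.
- Keller, C.; Smorodinsky, S. 2023. Zarankiewicz's Problem via $\epsilon$-$t$-Nets. arXiv:2311.13662.
- Keller, C.; Smorodinsky, S. 2025. New Sufficient Conditions for Linear-Sized Epsilon-Nets and $(p,2)$-Theorems. arXiv:2507.07269.
- Keszegh, B. 2020. Coloring Intersection Hypergraphs of Pseudo-Disks. *Discrete Comput. Geom.* 64.
- Matoušek, J. 2004. Bounded VC-Dimension Implies a Fractional Helly Theorem. *Discrete Comput. Geom.* 31.
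- McCarty, R. 2021. Dense Induced Subgraphs of Dense Bipartite Graphs. *SIAM J. Discrete Math.* 35.
- Mustafa, N. 2016. A Simple Proof of the Shallow Packing Lemma. *Discrete Comput. Geom.* 55.
- Nash, J. 1951. Non-Cooperative Games. *Ann. Math.* 54.
- Pach, J.; Tardos, G. 2013. Tight Lower Bounds for the Size of Epsilon-Nets. *J. Amer. Math. Soc.* 26.
- Pinchasi, R. 2014. A Finite Family of Pseudodiscs Must Include a "Small" Pseudodisc. *SIAM J. Discrete Math.* 28.
- Pyrga, E.; Ray, S. 2008. New Existence Proofs for $\epsilon$-Nets. *SoCG*.
- Sonar, C.; Suri, S.; Xue, J. 2022. Multiwinner Elections under Minimax Chamberlin-Courant Rule in Euclidean Space. arXiv:2205.13598.

## A Standard tools

A family *shatters* $U$ if every subset of $U$ is a trace. Its *VC dimension* is the largest size of a shattered set.

**(T1) Sauer–Shelah and duality.** A family of VC dimension at most $\nu$ has at most $(eM/\nu)^\nu$ traces on $M\ge\nu$ elements. Exchanging the roles of sets and elements gives VC dimension below $2^{\nu+1}$.

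**(T2) Vapnik–Chervonenkis.** For all $\nu$ and $\varepsilon>0$ there is an integer $q(\nu,\varepsilon)\ge2$ with the following property. Take a family of VC dimension at most $\nu$ on a finite set, and at least $q(\nu,\varepsilon)$ independent draws from any distribution. With probability at least $2/3$, the frequency of every member differs from its probability by less than $\varepsilon$. The draws then meet every member of probability at least $\varepsilon$.

**(T3) Chebyshev.** A binomial variable with mean $\mu\ge8$ lies in $[\mu/4,7\mu/4]$ with probability at least $3/4$.

**(T4) Doubling.** Suppose that, for each $s\ge s_0$, at most $B/s$ members of a family have size in $[s,2s)$. Summing over $s_0,2s_0,4s_0,\dots$ shows that at most $2B/s_0$ members have size at least $s_0$. The same holds for weights.

## B Supplementary material to Section 4

We first treat overlaps that are bounded in absolute terms.

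**Lemma 15.** *Let $\lambda_t=(16r)^{7t}$. Suppose a profile with voters $V$ and candidates $X$ contains no $r$-web. If any two candidates have at most $t$ common supporters, and each has at least $s\ge\lambda_t$ supporters, then $|X|\le\lambda_t|V|/s$.*

*Proof.* We use induction on $t$. For $t=0$ the supporter sets are disjoint and the claim is clear. Let $t\ge1$. By (T4), it suffices to prove $|X|\le\lambda_t|V|/(2s)$ when all supporter sets have size in $[s,2s)$. Put
$$\eta=\frac1{128r^2},\qquad h=\frac{4\lambda_{t-1}}{\eta^2}=2^{16}r^4\lambda_{t-1}.$$
Call a pair of distinct voters *heavy* if they approve at least $h$ common candidates.

*Heavy pairs are rare.* Fix a voter $v$, and let $H_v$ be the set of voters that form a heavy pair with $v$. Counting approvals of the candidates in $A(v)$ gives $h|H_v|\le2s|A(v)|$.

Any two candidates in $A(v)$ share the supporter $v\notin H_v$, so they share at most $t-1$ supporters in $H_v$. Also $\eta s\ge\lambda_{t-1}$. By induction, the number of candidates in $A(v)$ with at least $\eta s$ supporters in $H_v$ is at most
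$$\frac{\lambda_{t-1}|H_v|}{\eta s}\le\frac{2\lambda_{t-1}|A(v)|}{\eta h}=\frac{\eta|A(v)|}2.$$
Each of these has at most $2s$ supporters. Hence $\sum_{c\in A(v)}|N_c\cap H_v|\le2\eta s|A(v)|$.

Now sum over $v$ and use $\sum_v|A(v)|\le2s|X|$. Every heavy pair within a supporter set is counted twice. So the supporter sets contain at most $2\eta s^2|X|$ heavy pairs in total, counted with multiplicity.

*Sampling.* Keep each voter independently with probability $p=4r/s$, obtaining $V'$. Call a candidate *good* if it has between $r$ and $14r$ supporters in $V'$ and no two of them form a heavy pair. By (T3), the expected number of good candidates is at least
$$\tfrac34|X|-2\eta s^2p^2|X|=\tfrac12|X|.$$

A good candidate shares two supporters in $V'$ with at most $\binom{14r}2(h-1)<98r^2h$ other candidates. So we can greedily keep a $1/(98r^2h)$ fraction of the good candidates such that any two share at most one supporter in $V'$. There is no $r$-web, so we keep at most $|V'|$ candidates. Taking expectations,
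$$|X|\le196r^2h\,p|V|=\frac{784r^3h|V|}s\le\frac{2^{26}r^7\lambda_{t-1}|V|}s\le\frac{\lambda_t|V|}{2s}.\qquad\square$$

### Proof of Theorem 9

Restrict the profile to the candidates $X$ and the voters $V=N_X$. Put $\nu=2r^2$, $t=2\nu$ and $M=256\lambda^2$. Then $\lambda=\lambda_t$, and the separation parameter is $\beta=1/(4M)$.

By (T4), it suffices to prove $|X|\le8\lambda|V|/s$ when all supporter sets have size in $[s,2s)$. Any two candidates then share fewer than $2\beta s$ supporters. If $s<4\lambda$, the supporter sets are therefore disjoint and we are done. Assume $s\ge4\lambda$.

*Step 1: the supporter sets have VC dimension at most $\nu$.* Choose a prime $q$ with $r\le q\le2r$, and let $R\subseteq\mathbb F_q$ have $r$ elements. Consider the $rq$ lines $\{(x,ax+b):x\in R\}$ with $a\in R$ and $b\in\mathbb F_q$. They form an $r$-web on the $rq$ points of $R\times\mathbb F_q$. A shattered set of $rq\le\nu$ voters would give a copy of this web.

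*Step 2: $t$ random supporters usually identify a candidate.* This step adapts an argument of Matoušek (2004). Fix $c\in X$. Let $\delta$ be the probability that $t$ independent uniform draws from $N_c$ approve a common candidate in $X\setminus\{c\}$.

Make $M$ such draws, and fix a set $I$ of $t$ indices. With probability $\delta$, the draws in $I$ approve a common candidate other than $c$. Let $c'$ be the first such candidate in a fixed order. It depends only on the draws in $I$, and each other draw approves it with probability at most $2\beta$. So with conditional probability at least $1-2\beta M=1/2$, the draws that approve $c'$ are exactly those in $I$.

By (T1), at most $(eM/\nu)^\nu$ index sets can be cut out by candidates in any one outcome. Hence $\frac\delta2\binom Mt\le(eM/\nu)^\nu$. Since $\binom Mt\ge(M/t)^t$, we get
$$\delta\le2(4e\nu/M)^\nu.$$

*Step 3: sampling.* Call a $t$-element subset of $N_c$ *ambiguous* if its members approve a common candidate in $X\setminus\{c\}$. There are at most $\delta(2s)^t/t!$ such subsets. Keep each voter independently with probability $p=4\lambda/s$, obtaining $V'$. Using $t!\ge(t/e)^t$ and $\nu\ge8$, the probability that an ambiguous subset of $N_c$ survives is at most
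$$\delta\,\frac{(8\lambda)^t}{t!}\le2\Big(\frac{4e\nu}M\Big)^\nu\Big(\frac{4e\lambda}\nu\Big)^{2\nu}=2\Big(\frac{e^3}{4\nu}\Big)^\nu\le\frac14.$$

Call $c$ *good* if none survives and $c$ has at least $\lambda$ supporters in $V'$. By (T3), this has probability at least $1/2$. Two good candidates share fewer than $t$ supporters in $V'$. Lemma 15, with threshold $\lambda=\lambda_t$, shows that there are at most $|V'|$ good candidates. Taking expectations gives $|X|/2\le4\lambda|V|/s$. $\square$

### Proof of Lemma 10

Let $\mathcal F$ be the family. A shattered set of size $\nu$ satisfies $\binom\nu2\le g\nu$, so the VC dimension is at most $2g+1$.

We first count small traces, following Clarkson and Shor (1989) and Buzaglo, Pinchasi and Rote (2013). Fix $U\subseteq\Omega$ and $\ell\ge2$. Join two elements of $U$ if they lie in a common trace on $U$ of size at most $\ell$.

Given $U'\subseteq U$, keep each of its elements independently with probability $1/\ell$. An edge inside $U'$ becomes a two-element trace on the sample with probability at least $\ell^{-2}(1-1/\ell)^{\ell-2}\ge1/(3\ell^2)$. By sparsity, $U'$ spans at most $3g\ell|U'|$ edges. Thus every non-empty subgraph has a vertex of degree at most $6g\ell$, and the graph has at most $2^{6g\ell}|U|$ non-empty cliques. This also bounds the number of non-empty traces on $U$ of size at most $\ell$.

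By (T4), assume that $\mathcal F$ is non-empty and all its members have weight in $[s,2s)$. Let $L=q(2g+1,\varepsilon)$. Make $M=\lceil4Lw(\Omega)/s\rceil\le5Lw(\Omega)/s$ independent draws with probabilities proportional to $w$. Call $F\in\mathcal F$ *good* if

- it receives between $L$ and $18L$ draws, and
- these meet every set $F\setminus F'$, with $F'\in\mathcal F$, of weight at least $\varepsilon w(F)$.

By (T3), and by (T2) applied to the draws inside $F$, each member is good with probability at least $\frac34\cdot\frac23=\frac12$.

If $F\ne F'$ and $w(F)\ge w(F')$, separation gives $w(F\setminus F')>\varepsilon w(F)$. So good members have distinct non-empty traces on the sample, each of size at most $18L$. Hence $|\mathcal F|/2\le2^{108gL}M$, which proves the lemma. $\square$

### Proof of Theorem 8

The positive statements follow from Proposition 5. In case 1, apply Lemma 10 with $\Omega=N_X$, unit weights and $\varepsilon=1-\beta$, and take $\alpha=K$. In case 2, apply Theorem 9 and take $\alpha=16\lambda$ and $\beta=(32\lambda)^{-2}$.

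Suppose the domain is not sparse, and let $g=\lceil\alpha\rceil$. By heredity it has a profile with $m>gn$ candidates whose supporter sets are distinct pairs. Take $k=m-1$, so that $\alpha n/k\le1$. The unelected candidate shares at most one of its two supporters with each committee member. So $(\alpha,\beta)$-CSJR fails for every $\beta>1/2$.

In case 3, take an $r$-web with $r>\max\{2\alpha,1/\beta\}$, and let $k=m-1\ge n/2$. The unelected candidate has at least $r>\alpha n/k$ supporters. It shares at most $1<\beta r$ of them with each committee member.

The three cases are exhaustive. Case 2 excludes the others by definition, and cases 1 and 3 have contradictory conclusions. $\square$

## C Supplementary material to Section 5

Fix a two-dimensional representation. Let candidate $d$ have centre $p_d$ and radius $\rho_d$, and write $\delta_d(p)=|p-p_d|-\rho_d$. A *virtual ballot on $Y\subseteq C$* is a set
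$$\{d\in Y:\delta_d(p)<\rho\}\qquad\text{with }p\in\mathbb R^2,\ \rho\in\mathbb R.$$
Every set $A(v)\cap Y$ is a virtual ballot on $Y$, as we see by slightly enlarging the radius of $v$. Let $G(Y)$ be the graph on $Y$ whose edges are the two-element virtual ballots on $Y$.

Analogues of the next lemma are known for pseudo-disks (Keszegh 2020; Pinchasi 2014).

**Lemma 16.**

*(a) The graph $G(Y)$ is planar.*

*(b) Suppose no disk of $Y$ is contained in another. Let $B$ be a virtual ballot on $Y$ with $|B|\ge2$, and let $c\in B$. Then $B\setminus\{d\}$ is a virtual ballot on $Y$ for some $d\in B\setminus\{c\}$. By repetition, $B$ contains a neighbour of $c$ in $G(Y)$.*

*Proof.* (a) For each edge, choose a witness $(p,\rho)$ such that no $\delta_d(p)$ equals $\rho$. A small perturbation puts all centres and witness points in general position and preserves these strict inequalities. Draw the edge $\{a,b\}$ as the path from $p_a$ through its witness point $p$ to $p_b$.

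Let $\{a',b'\}$ be a disjoint edge with witness $(p',\rho')$. If the segments $pp_a$ and $p'p_{a'}$ meet, the triangle inequality gives
$$\delta_{a'}(p)+\delta_a(p')\le\delta_a(p)+\delta_{a'}(p')<\rho+\rho'.$$
Then one of the two virtual ballots has a third element, a contradiction. So disjoint edges do not cross. By the Hanani–Tutte theorem, a graph with such a drawing is planar.

(b) Let $U$ be the set of points $p$ with $\delta_d(p)<\delta_{d'}(p)$ for all $d\in B$ and $d'\in Y\setminus B$. It is open and non-empty. Call $p$ *useful* if $\delta_d(p)>\delta_c(p)$ for some $d\in B$. The point $p_c$ is useful, because the disk of $c$ lies in no other disk.

Move at unit speed from a point of $U$ straight to $p_c$. Then $\delta_c$ decreases at unit speed, so no difference $\delta_{d'}-\delta_c$ decreases. Let $p^*$ be the position at the infimum of the times at which the point is useful. Either $p^*$ is the starting point, or $c$ maximizes $\delta_d(p^*)$ over $d\in B$. In both cases $p^*\in U$. Since $U$ is open, it contains a useful point.

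As no two disks are nested, each set $\{\delta_d=\delta_{d'}\}$ with $d\ne d'$ is a line or a branch of a hyperbola. So $U$ contains a useful point at which all values $\delta_d$ are distinct. There, the largest value in $B$ belongs to some $d\ne c$. Taking this value as $\rho$ gives $B\setminus\{d\}$. $\square$

By (a), the virtual ballots on $C$ form a 3-sparse family. Their VC dimension is at most 4, since $K_5$ is not planar.

The next lemma is the main part of Theorem 12. Its first step is in the spirit of the stable lotteries of Cheng et al. (2020). Sampling inside the members of a packing, as in its second step, follows Pyrga and Ray (2008).

**Lemma 17.** *For every $\varepsilon\in(0,1/18)$ there is $K\ge1$ such that the following holds for every two-dimensional Euclidean profile and every $s>0$. There is a set $Q$ of at most $Kn/s$ candidates such that, for every group $S$ of at least $s$ voters who approve a common candidate, some $d\in Q$ has $|S\cap N_d|\ge(1/6-3\varepsilon)|S|$.*

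*Proof.* If $s>n$, take $Q=\emptyset$. Otherwise, repeatedly delete a candidate whose disk is contained in the disk of another. Every group that had a common candidate still has one, and Lemma 16(b) now applies to all sets of candidates. Put
$$j=\Big\lceil\frac{7n}{\varepsilon^2s}\Big\rceil,\qquad L=1+\ln\frac1\varepsilon,\qquad\theta=\frac16-\varepsilon.$$

*Step 1: a lottery.* For $c\in C$ and $Y\subseteq C$, define the set $\Gamma(c,Y)\subseteq Y$ of *guards* of $c$. It is $\{c\}$ if $c\in Y$. Otherwise it is the set of neighbours of $c$ in $G(Y\cup\{c\})$. By Lemma 16(b),
$$\text{every virtual ballot on $C$ that contains $c$ and meets $Y$ also meets }\Gamma(c,Y).\tag{1}$$

Consider a symmetric game in which each of $j+1$ players picks a candidate. A player who picks $c$, while the others' picks form the set $Y$, receives
$$|\Gamma(c,Y)|+\frac{\varepsilon(j+1)}n\,|N_c\setminus N_Y|.$$

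We bound the sum of the payoffs. Suppose $a$ candidates are picked exactly once, and the other $b=j+1-a$ players pick repeated candidates. The set $Z$ of picked candidates has size at most $a+b/2$. The degrees in the planar graph $G(Z)$ sum to at most $6|Z|$. So the first terms sum to at most $6(a+b/2)+b\le6(j+1)$. The players' sets $N_c\setminus N_Y$ are pairwise disjoint, so the second terms sum to at most $\varepsilon(j+1)$.

Every finite symmetric game has a symmetric mixed equilibrium (Nash 1951). Let $\pi$ be its strategy, and let $Y$ be the set formed by $j$ independent draws from $\pi$. The equilibrium payoff is at most $6+\varepsilon$, and no deviation earns more. Hence, for every candidate $c$,
$$\mathbb E|\Gamma(c,Y)|\le6+\varepsilon,\qquad\mathbb E|N_c\setminus N_Y|\le\frac{7n}{\varepsilon j}\le\varepsilon s.\tag{2}$$

*Step 2: the set $Q$.* Give each candidate the weight $w(d)=\Pr[d\in Y]\le\min\{1,j\pi(d)\}$. Then $w(C)\le j$. Among the virtual ballots on $C$ with weight in $[\varepsilon,L]$, choose a maximal $(1-\varepsilon/L)$-separated family $\mathcal P$. By Lemma 10, $|\mathcal P|=O_\varepsilon(j)$.

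Let $q=q(31,\varepsilon)$. Let $\mathcal T$ consist of all sets
$$\{d\in C: d\in B_i\text{ for at least }(\theta-\varepsilon)q\text{ indices }i\},$$
where $B_1,\dots,B_q$ are virtual ballots on $C$. By (T1), $\mathcal T$ has at most $(eM/4)^{4q}$ traces on $M\ge4$ elements. So its VC dimension is bounded in terms of $\varepsilon$.

By (T2), each $P\in\mathcal P$ has a subset $Q_P$ of size $O_\varepsilon(1)$ that meets every $T\in\mathcal T$ with $w(T\cap P)\ge(\varepsilon/L)w(P)$. Let $Q=\bigcup_PQ_P$. Then $|Q|=O_\varepsilon(j)=O_\varepsilon(n/s)$.

*Step 3: shrinking the ballots of a group.* Let $S\subseteq N_c$ with $|S|\ge s$. For $v\in S$, put $B_v=A(v)$ if $w(A(v))\le L$. Otherwise, use Lemma 16(b) to remove candidates other than $c$ from $A(v)$, one at a time, until the weight is at most $L$. Let $B_v$ be the result. All weights are at most 1, so this is possible and gives $w(B_v)>L-1$. In this second case,
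$$\Pr[B_v\cap Y=\emptyset]=(1-\pi(B_v))^j\le e^{-w(B_v)}\le\varepsilon.$$
By (2), the expected number of voters of the first kind with $B_v\cap Y=\emptyset$ is at most $\varepsilon s\le\varepsilon|S|$. So the expected fraction of $v\in S$ for which $B_v$ meets $Y$ is at least $1-2\varepsilon$.

Let $f(d)$ be the fraction of $v\in S$ with $d\in B_v$, and let $R=\{d:f(d)\ge\theta\}$. By (1) and (2),
$$1-2\varepsilon\le\mathbb E\sum_{d\in\Gamma(c,Y)}f(d)\le\theta(6+\varepsilon)+\sum_{d\in R}w(d)f(d).$$
We have $\theta(6+\varepsilon)\le1-5\varepsilon$, and the last sum is the average of $w(B_v\cap R)$ over $v\in S$. So some $u\in S$ has $w(B_u\cap R)\ge3\varepsilon$.

*Step 4: finding the representative.* The weight of $B_u$ lies in $[\varepsilon,L]$. By maximality of $\mathcal P$, some $P\in\mathcal P$ has $w(B_u\cap P)\ge(1-\varepsilon/L)w(B_u)$. Thus $w(B_u\setminus P)\le\varepsilon$, and
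$$w(R\cap P)\ge2\varepsilon\ge(\varepsilon/L)w(P).$$

By (T1), the sets $\{v\in S:d\in B_v\}$, for $d\in C$, have VC dimension at most 31. By (T2), there are $v_1,\dots,v_q\in S$ such that, for every $d$, the fraction of indices $i$ with $d\in B_{v_i}$ is within $\varepsilon$ of $f(d)$. The ballots $B_{v_i}$ define a set $T\in\mathcal T$ with
$$R\subseteq T\subseteq\{d:f(d)\ge\theta-2\varepsilon\}.$$
Hence $Q_P$ contains some $d\in T$. Since $B_v\subseteq A(v)$, at least $(\theta-2\varepsilon)|S|=(1/6-3\varepsilon)|S|$ members of $S$ approve $d$. $\square$

### Proof of Theorem 12

Choose $\varepsilon$ with $1/6-3\varepsilon>\beta$, and let $K$ be as in Lemma 17. Choose $\alpha\ge4K$ with $(1-2/\alpha)(1/6-3\varepsilon)\ge\beta$.

Start with $X=\emptyset$. While some candidate has at least $2n/k$ supporters outside $N_X$, add it to $X$. Let $V=N_X$, so that $|X|\le|V|k/(2n)$. Apply Lemma 17 to the voters $V$ with $s=\alpha n/(2k)$, taking $Q=\emptyset$ if $V$ is empty. Then $|Q|\le|V|k/(2n)$. So $X\cup Q$ is affordable, and it extends to a committee satisfying JR.

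A cohesive group $S$ with $|S|\ge\alpha n/k$ has fewer than $2n/k$ members outside $V$. So $|S\cap V|\ge(1-2/\alpha)|S|\ge s$. Some member of $Q$ is therefore approved by at least $(1/6-3\varepsilon)|S\cap V|\ge\beta|S|$ members of $S$. $\square$

### Proof of Proposition 13

1\. Definition 11 is symmetric in voters and candidates. With their roles exchanged, Lemma 16(a) shows that the supporter sets are 3-sparse.

2\. We use a counting argument of Pyrga and Ray (2008). Run Algorithm 1 with $(\alpha,\beta)=(2,1/6)$, but in non-increasing order of $|N_c|$. It suffices to show that $X$ is affordable.

Distinct $c,d\in X$ have $|N_c\cap N_d|<\frac16\min\{|N_c|,|N_d|\}$, so their disks are not nested. By Lemma 16(b) and induction, a virtual ballot on $X$ with $a\ge1$ elements spans at least $a-1$ edges of $G(X)$. A planar graph has an orientation with all out-degrees at most 3. Therefore
$$\sum_{c\in X}|N_c|-|N_X|\le\sum_{\{c,d\}\in E(G(X))}|N_c\cap N_d|\le\frac12\sum_{c\in X}|N_c|.$$
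It follows that $|X|\cdot2n/k\le\sum_{c\in X}|N_c|\le2|N_X|$.

3\. Choose $r$ with $(r+1)/(2r)<\beta$. The candidates are the points of $\{1,\dots,D\}^2$, and $k=D^2-1$. For each line through a candidate with slope in $\{1,\dots,r\}$, add two voters, one approving each closed half-plane that it bounds. On a finite point set, these approval sets can be realized by large disks. There are $O_r(D)$ voters, so $\alpha n/k\le2r$ for large $D$.

The $2r$ voters whose lines pass through the unelected candidate all approve it. Any other candidate lies on at most one of these $r$ lines, so at most $r+1$ of these voters approve it. $\square$

### Proof of Theorem 14

The candidates are the vectors $z\in\{0,\dots,D-1\}^r$. There is one voter for each axis-parallel line of this grid, who approves the $D$ candidates on it. Thus $n=rD^{r-1}$, each candidate has $r$ supporters, and any two share at most one. For $k=D^r-1$ and $\alpha\le D-1$ we have $\alpha n/k\le r$. So the unelected candidate violates $(\alpha,\beta)$-CSJR whenever $\beta>1/r$.

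It remains to embed the profile. Let
$$x(z)=\sum_{i=1}^rz_iD^{r-i},\qquad y(z)=\sum_{i=1}^rz_iD^{i-1}.$$
A line in direction $i$ fixes $z_1,\dots,z_{i-1}$, which is equivalent to $x\in[x^-,x^+]$ for some integers $x^\pm$. It also fixes $z_{i+1},\dots,z_r$, which is equivalent to $y\in[y^-,y^+]$ for some integers $y^\pm$. So each approval set is cut out by a rectangle.

We turn rectangles into balls using exponential coordinates, as Pach and Tardos (2013) do for half-spaces in $\mathbb R^4$. For a given voter and a parameter $M$, put
$$a=\frac{x^-+x^+}2,\qquad b=\frac{x^+-x^-+1}2,\qquad u=M^{-y^+-1/2},\qquad u'=M^{y^--1/2},$$
and
$$F(z)=(x-a)^2-b^2+uM^y+u'M^{-y}.$$
For integer $x$, the term $(x-a)^2-b^2$ is negative on $[x^-,x^+]$ and positive outside it. For integer $y$, as $M\to\infty$, the sum of the last two terms tends to 0 on $[y^-,y^+]$ and to infinity outside it. So one large $M$ ensures, for all voters, that $F(z)<0$ if $z$ is approved and $F(z)>0$ otherwise.

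Place candidate $z$ at $(x,\tau M^y,\tau M^{-y})$. Give the voter the ball with centre $(a,-u/(2\tau),-u'/(2\tau))$ and squared radius $b^2+(u^2+u'^2)/(4\tau^2)$. The squared distance from the candidate to the centre, minus the squared radius, equals
$$F(z)+\tau^2\big(M^{2y}+M^{-2y}\big).$$
For small $\tau>0$, this has the sign of $F(z)$ for every voter and every candidate. $\square$
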